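# Logarithmically Many Positives Suffice: a Metric Learning Algorithm whose Minority Sample Size does not depend on the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for Mahalanobis metric learning require a sample that grows with the dimension, which a rare class cannot supply. We show that the majority class can pay this whole cost. Suppose that an unknown metric $\mathbf M_*$, with $\lambda_{\max}(\mathbf M_*)\le1$ and $\|\mathbf M_*-\mathbf I\|_{\mathcal F}^2\le r$, gathers the positives and keeps the negatives away by a constant factor, even after any $k$ directions are discarded. Suppose also that the positives satisfy a small-ball condition, as all log-concave distributions do. The negatives are otherwise arbitrary. Our polynomial-time algorithm **MLMN**, for *Metric Learning from Many Negatives*, then reaches any fixed recall below one, at false positive rate $\alpha$, from $O((r/k)^2\ln(1/\alpha))$ positives. When $k$ is a constant fraction of $r$, this number depends neither on $r$ nor on the ambient dimension. We prove that it is optimal whenever it is smaller than $r$, and that neither hypothesis can be removed.

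## 1 Introduction

In fraud detection or in screening for a rare disease, one may hold millions of normal records, thousands of features and only a hundred confirmed cases. For such data, Viola *et al.* [2020] proposed **MLFP**, which learns a Mahalanobis distance reserved for comparisons with the positives. Its matrix is constrained by $\lambda_{\max}(\mathbf M)\le1$ and regularized by $\|\mathbf M-\mathbf I\|_{\mathcal F}^2$, so it contracts a limited number of directions. Their work raises a basic question. *If a good metric of this form exists, how few positives are needed to classify well?*

The natural guess is at least one positive per contracted direction. If the positives fill an $r$-dimensional subspace, the good metric collapses that subspace, and fewer than $r$ points do not determine it.

A symmetric example suggests that the guess is wrong. Let the negatives be uniform on the unit sphere of $\mathbb R^q$, and the positives uniform on the unit sphere of an unknown subspace of dimension $q/2$. Project a query on the span of $m$ positives and multiply its squared norm by $q$. As $q\to\infty$, this statistic tends to $\chi^2_m$ for a negative and to $2\chi_m^2$ for a positive. With $m=100$, both error rates are about one percent, however large $q$ is.

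That test relies on the symmetry of the negatives. We show that the phenomenon does not. Our contributions are:

1. a polynomial-time algorithm whose number of positives is free of the dimension, with no symmetry, density or moment assumption on the negatives;
2. an extension to positives scattered in several clusters, each with its own metric, together with arbitrary outliers;
3. lower bounds showing that the rate is optimal, and that the dimension must be paid by one of the two classes.

As in **MLFP**, our metrics are contractions and measure distances to a positive. Unlike in **MLFP**, they are fitted on the *negatives*, again at each round, and none of them estimates the unknown metric.

Section 2 reviews earlier work. Section 3 describes the setting and the algorithm, Section 4 its guarantees, and Section 5 the lower bounds. The theorems are proved in the Supplementary Material.

## 2 Related Work

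Viola *et al.* [2020] analyze **MLFP** by uniform stability. Their constants grow with the radius of the data, hence with the dimension when features are standardized. Verma and Branson [2015] obtain sample sizes for metric learning that scale with the dimension, or with a squared Frobenius norm, and give lower bounds showing that the dependence on the dimension is needed in the worst case. For imbalanced classification, Aghbalou *et al.* [2023] prove rates governed by the expected number of minority examples, which must exceed the complexity of the hypothesis class. These results assume less about the data than ours. To our knowledge, no earlier guarantee for metric learning has a number of positives independent of both the dimension and the size of the metric.

It is known that testing can be cheaper than estimation; see Cai and Ma [2013] for covariance matrices and Gerber and Polyanskiy [2022] for classification from simulated samples. Shaping the geometry with the majority class is also an established idea [Hariharan *et al.*, 2012; Sharma *et al.*, 2018]. The statistic closest to ours is the adaptive cosine estimator used in radar [Kraut *et al.*, 2001], a squared cosine computed after whitening the background. It is analyzed there for Gaussian noise and a known target subspace.

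We borrow three tools. Our metric is a regularized M-estimator of scatter [Tyler, 1987; Ollila and Tyler, 2014]. It is related to the transform of Forster [2002], which has been used for subspace recovery [Hardt and Moitra, 2013] and for learning halfspaces [Diakonikolas *et al.*, 2021]. Our similarity is a centered quadratic kernel, whose mean is a squared maximum mean discrepancy [Gretton *et al.*, 2012], and we evaluate it against random landmarks as in Balcan *et al.* [2008]. Our reweighting is the capped update of smooth boosting [Barak *et al.*, 2009]. What is new is that, in the right metric, a *single* positive gives a dimension-free advantage against every smooth reweighting of the negatives.

## 3 Metric Learning from Many Negatives

The learner receives $m_+$ positives drawn *i.i.d.* from $\mathcal D_+$ and, independently, a sample $S_-$ of $m_-$ negatives drawn *i.i.d.* from $\mathcal D_-$. Both are distributions on $\mathbb R^q$. A classifier is identified with the set $A$ that it labels positive. Its error rates are
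$$FP(A)=\mathcal D_-(A),\qquad FN(A)=1-\mathcal D_+(A).$$
We write $d_{\mathbf M}(\mathbf x,\mathbf x')^2=(\mathbf x-\mathbf x')^T\mathbf M(\mathbf x-\mathbf x')$, and $\langle\cdot,\cdot\rangle$ for the Euclidean and Frobenius inner products. The letter $C$ denotes absolute constants.

### 3.1 Problem Formulation

**Definition 1.** Let $1\le k\le r\le q$ be integers, $\gamma\in(0,1)$ and $\rho>0$. A matrix $\mathbf M_*$ is *$(r,k,\gamma,\phi)$-separating* at radius $\rho$ if:

- (i) $0\preceq\mathbf M_*\preceq\mathbf I$ and $\|\mathbf M_*-\mathbf I\|_{\mathcal F}^2\le r$;
- (ii) $d_{\mathbf M_*}(\mathbf p,\mathbf p')\le\rho$ for all $\mathbf p,\mathbf p'$ in the support of $\mathcal D_+$;
- (iii) for every $\mathbf p$ in that support and every linear subspace $Z$ of dimension $k$,
$$\mathcal D_-\big(\{\mathbf x:(1-\gamma)\,d_{\mathbf M_*}(\mathbf x,\mathbf p+Z)^2<\rho^2\}\big)\le\phi.$$

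Condition (i) consists of the constraint and the regularizer of **MLFP**. After rescaling, every Mahalanobis metric meets it with $r=q$. With $Z=\{0\}$, conditions (ii) and (iii) would be ordinary separation with relative margin $\gamma$ and false positive rate $\phi$. The subspace $Z$ requires that the separation not rest on only $k$ directions.

Here are two examples. In both, $\mathbf M_*$ is the orthogonal projection that collapses an $r$-dimensional affine subspace $V$, and $n=q-r-k\ge1$.

**Example 1.** The positives lie on $V$ and $\mathcal D_-$ has a density. The set in (iii) lies in a slab of half-width $\rho/\sqrt{1-\gamma}$. By tightness and absolute continuity, the supremum of the masses of such slabs tends to $0$ with $\rho$. So every $\phi>0$ is attained at a small enough radius.

**Example 2.** The positives lie within distance $\rho/2$ of $V$, and a negative is an arbitrary random vector plus independent $\mathcal N(0,\sigma^2\mathbf I)$ noise. The squared distance in (iii) stochastically dominates $\sigma^2\chi_n^2$. So $\phi=e^{-n/16}$ is attained when $\rho^2\le(1-\gamma)\sigma^2n/2$.

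In both cases the spread of the positives along $V$ is unrestricted, so Euclidean distances may be uninformative.

**Definition 2.** Let $\kappa\ge1$. A distribution $P$ with finite fourth moments is *$(\kappa,\beta)$-regular* if every affine function $f$ satisfies
$$P\big(\kappa f^2<(\mathbb E_Pf^4)^{1/2}\big)\le\beta/8.$$

Carbery and Wright [2001, Theorem 8] show that a nonzero polynomial $f$ of degree at most $s$ in a log-concave vector satisfies $\mathbb P(|f|\le t\|f\|_4)\le Cs\,t^{1/s}$. Hence, in any dimension, every degree-$s$ polynomial image of a log-concave distribution is regular with $\kappa=(Cs/\beta)^{2s}$. This covers Gaussians of any covariance, uniform distributions on convex sets, and their polynomial feature maps.

The radius $\rho$ is a hyper-parameter. From now on the data are divided by it, so that $\rho=1$.

### 3.2 On the Role of the Constraint

Let $Q$ be a distribution on $S_-$ and let $\mathbf p_0$ be a positive, which we take as the origin. Set $R=64r$ and
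$$\Phi(\mathbf M)=\Big(\mathbf I+R\,\mathbb E_Q\frac{\mathbf x\mathbf x^T}{1+\mathbf x^T\mathbf M\mathbf x}\Big)^{-1}.$$
Starting from $\mathbf I$, we iterate $\Phi$ and keep the first iterate $\mathbf M$ such that $\Phi(\mathbf M)\succeq\mathbf M/2$. We then define
$$\mathbf y=\mathbf M^{1/2}\mathbf x,\qquad \mathbf u(\mathbf x)=\frac{\mathbf y}{\sqrt{1+\|\mathbf y\|^2}},\qquad\boldsymbol\Sigma=\mathbb E_Q\,\mathbf u\mathbf u^T.$$
With $\mathbf u=\mathbf u(\mathbf x)$ and $\mathbf v=\mathbf u(\mathbf p)$, the similarity between a query and a positive is
$$G(\mathbf x,\mathbf p)=R\,\langle\mathbf u\mathbf u^T-\boldsymbol\Sigma,\ \mathbf v\mathbf v^T-\boldsymbol\Sigma\rangle+(\|\mathbf u\|^2-\operatorname{tr}\boldsymbol\Sigma)(\|\mathbf v\|^2-\operatorname{tr}\boldsymbol\Sigma).\tag{1}$$

The next result shows that a contraction is always enough to spread out the negatives, whatever their distribution.

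**Proposition 1.** *Let $K=\max_{\mathbf x\in S_-}\|\mathbf x-\mathbf p_0\|$. The iteration stops within $1+q\log_2(1+RK^2)$ steps, and*
$$0\prec\mathbf M\preceq\mathbf I,\qquad\mathbf I\preceq\mathbf M+R\boldsymbol\Sigma\preceq2\mathbf I.\tag{2}$$
*Moreover, $\mathbb E_{\mathbf x\sim Q}\,G(\mathbf x,\mathbf p)=0$ for all $\mathbf p$, and $|G(\mathbf x,\mathbf p)-R\langle\mathbf u,\mathbf v\rangle^2|\le5$ for all $\mathbf x,\mathbf p$.*

*Proof.* The map $\Phi$ preserves the order $\preceq$, and $\Phi(\mathbf I)\preceq\mathbf I$. So the iterates decrease, and they stay above $\mathbf I/(1+RK^2)$. A step that does not stop at least halves the determinant, which bounds the number of steps. At the end, $\mathbf M^{-1}\preceq\Phi(\mathbf M)^{-1}\preceq2\mathbf M^{-1}$. Conjugating by $\mathbf M^{1/2}$ gives (2).

The mean of $G$ vanishes by the definition of $\boldsymbol\Sigma$. Since $\boldsymbol\Sigma\preceq2\mathbf I/R$ and $\|\mathbf u\|,\|\mathbf v\|,\operatorname{tr}\boldsymbol\Sigma\le1$, the three numbers $R\,\mathbf u^T\boldsymbol\Sigma\mathbf u$, $R\,\mathbf v^T\boldsymbol\Sigma\mathbf v$ and $R\|\boldsymbol\Sigma\|_{\mathcal F}^2$ lie in $[0,2]$. The last term of (1) lies in $[-1,1]$. Expanding (1) gives the final claim. □

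### 3.3 The Algorithm

**MLMN** takes a step size $\eta\in(0,1/10]$, a level $\alpha\in(0,1/10]$ and positives $\mathbf p_0,\dots,\mathbf p_{2T}$. It maintains a score $w_t:\mathbb R^q\to(0,1]$ whose mean over $S_-$ is $\alpha$, starting from $w_1\equiv\alpha$. Round $t=1,\dots,T$ has three steps.

1. Give each $\mathbf x\in S_-$ the weight $Q_t(\mathbf x)=w_t(\mathbf x)/(\alpha m_-)$.
2. Build the similarity $G_t$ from $Q_t$ and $\mathbf p_0$, as in Section 3.2.
3. With $a_t(\mathbf x)=[1-2w_t(\mathbf x)]_+$, set
$$w_{t+1}(\mathbf x)=\min\Big\{1,\ c_t\,w_t(\mathbf x)\big(1+\eta\,a_t(\mathbf p_t)\,G_t(\mathbf x,\mathbf p_t)\big)\Big\},\tag{3}$$
where $c_t\ge1$ makes the mean of $w_{t+1}$ over $S_-$ equal to $\alpha$.

The candidates are the sets $A_t=\{w_t\ge1/4\}$ for $t\le T$. The algorithm returns one that contains the most points among $\mathbf p_{T+1},\dots,\mathbf p_{2T}$.

The number $c_t$ exists. Indeed, by Proposition 1, the last factor in (3) is at least $1/2$ and has mean $1$ under $Q_t$. So the mean of $w_{t+1}$ is at most $\alpha$ for $c_t=1$, and it increases continuously to $1$ as $c_t\to\infty$. The value is found by sorting. The algorithm uses a number of arithmetic operations polynomial in $T$, $q$, $m_-$ and $\ln(2+K)$.

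## 4 Theoretical Analysis

We first study one round, and then derive the error rates. Throughout,
$$\Delta=\frac{\gamma^2k}{512\,r}.$$

### 4.1 What One Positive Reveals

The mean similarity between a weighted negative and any point is zero. The mean similarity between two positives exceeds it by an amount that involves no dimension.

**Theorem 1.** *Suppose that $\mathbf p_0$ lies in the support of $\mathcal D_+$, and that $\mathbf M_*$ is $(r,k,\gamma,\gamma/8)$-separating with $Q$ in place of $\mathcal D_-$. Then every distribution $P$ on the support of $\mathcal D_+$ satisfies*
$$\mathbb E_{P\otimes P}\,G\ge\Delta.$$

This does not yet give a dimension-free sample size, because $G$ can be of order $R$ and its mean could come from rare pairs. Regularity rules this out.

### 4.2 Classification Guarantees

Our main result is the following.

**Theorem 2.** *Let $\alpha,\beta,\delta\in(0,1/10]$. Suppose that $\mathcal D_+$ is $(\kappa,\beta)$-regular and that an $(r,k,\gamma,\gamma\alpha/32)$-separating matrix exists. Set*
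$$L=\frac{43\kappa^2}{\sqrt\beta},\qquad\eta=\frac{\beta^2\Delta}{686L^4},\qquad T=\Big\lceil\frac{2}{\eta\beta^2\Delta}\ln\frac1{\alpha\delta}\Big\rceil.$$
*Run **MLMN** with*
$$m_+=2T+1=O\Big(\frac{\kappa^8}{\beta^6\gamma^4}\Big(\frac rk\Big)^2\ln\frac1{\alpha\delta}\Big),\qquad m_-\ge C\,\frac{q^2\,T\ln T}{\alpha}\ln\frac1\alpha.$$
*With probability at least $1-4\delta$, its output $A$ satisfies*
$$FP(A)\le9\alpha\qquad\text{and}\qquad FN(A)\le8\beta.$$

The false positive rate can thus be brought within a factor $O(1/\gamma)$ of the rate $\phi$ of the unknown metric. The dimension $q$ enters only through $m_-$.

For instance, let $q=2r+1$, let $\mathcal D_+$ be any log-concave distribution on an unknown $r$-dimensional affine subspace, and let $\mathcal D_-$ have any density. By Example 1 with $k=r$ and a small enough radius, any fixed recall below one is reached from $O(\ln(1/(\alpha\delta)))$ positives, uniformly in $r$. Determining the subspace would take $r+1$ of them.

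Theorem 2 also controls the F-Measure. If the test population contains $IR\ge1$ negatives per positive, then
$$1-F_1=\frac{FN+IR\cdot FP}{2-FN+IR\cdot FP}\le FN+IR\cdot FP.$$

**Corollary 1.** *Let $\varepsilon\in(0,1)$. Under the hypotheses of Theorem 2 with $\beta=\varepsilon/16$ and $\alpha=\varepsilon/(18\,IR)$, we have $F_1\ge1-\varepsilon$ with probability at least $1-4\delta$. For fixed $\varepsilon,\delta,\kappa,\gamma$ and $r/k$, the number of positives is $O(1+\ln IR)$.*

A rare class need not form one cluster. The next result allows several clusters with unrelated metrics, and a share of positives on which nothing is assumed.

**Theorem 3.** *Let $\mathcal D_+=\sum_{j=0}^J\pi_jP_j$ be a mixture in which $P_0$ is arbitrary. Suppose that each pair $(P_j,\mathcal D_-)$ with $j\ge1$ meets the hypotheses of Theorem 2, with its own matrix. Define $T$ and $m_-$ as there, with $\delta/J$ in place of $\delta$. Then a learner that does not see the cluster labels achieves*
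$$FP\le9J\alpha\qquad\text{and}\qquad FN\le\pi_0+4\beta$$
*with probability at least $1-5\delta$, from $O(JT\beta^{-2}\ln(J/\beta))$ positives. Its running time is that of **MLMN** multiplied by $(J/\beta)^{O(JT)}$.*

With the other parameters fixed, the extra factor is polynomial in $1/\alpha$. Theorem 3 also handles unbounded clusters: a log-concave distribution conditioned on a Mahalanobis ball is still log-concave, and its tail can be put in $P_0$.

## 5 Lower Bounds

Fix $r\ge4$, $1\le k\le r$, $q=r+k+1$, $\gamma\in(0,1)$, any $\phi>0$, and $\alpha\in(0,1/10]$. A learner, possibly randomized, *succeeds* on a pair $(\mathcal D_+,\mathcal D_-)$ if $\mathbb E\,FN\le1/2$ and $\mathbb E\,FP\le\alpha$.

**Theorem 4.** *Suppose that a learner succeeds on every pair that has an $(r,k,\gamma,\phi)$-separating matrix and a possibly degenerate Gaussian $\mathcal D_+$.*

- *(a) Even if it is given $\mathcal D_-$, it needs*
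$$m_+\ge\min\Big\{\frac r2,\ \frac1{24}\Big(\frac rk\Big)^2\ln\frac1{4\alpha}\Big\}.$$
- *(b) If it sees only samples and $m_++1\le r/2$, it needs $m_-\ge r/(64\alpha)$.*
- *(c) If it also succeeds without the Gaussian restriction, it needs $m_+\ge2r/5$, even if it is given $\mathcal D_-$.*

Take $\delta=\alpha$ and constant $\beta,\gamma,\kappa$ in Theorem 2. Part (a) then shows that its joint dependence on $r/k$ and $\alpha$ is optimal whenever $(r/k)^2\ln(1/\alpha)\le r$. It also shows that ordinary separation is not enough, since $\Omega(r)$ positives are needed when $k\le\sqrt r$. Part (c) shows that some regularity is needed.

Part (b) shows that the cost of the dimension has only moved to the negatives. In particular, when $r$ is large, Corollary 1 necessarily uses a training sample more imbalanced than the test population. This is the situation when only a few positives have been confirmed.

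## 6 Conclusion

A metric that separates the classes in many directions can be exploited with far fewer positives than are needed to estimate it. The optimal number is of order $(r/k)^2\ln(1/\alpha)$ as long as this is below $r$, and it is attained by fitting contractions on reweighted negatives.

Three questions remain open. Our constants and the powers of $\kappa$ and $1/\beta$ are far too large to guide practice, and we do not know their best values. For $q$ of order $r$, the bounds on $m_-$ differ by a factor of about $rT$. Finally, **MLMN** combines $T$ metrics, and we do not know whether a nearest neighbor rule with a single learned metric can match it.

---

# Supplementary Material

## 1 Notations and Preliminary Results

We keep $\rho=1$ and $R=64r$, and take $\mathbf p_0$ as the origin within each round. For a symmetric matrix, $[\cdot]_+$ replaces the negative eigenvalues by zero. We use Weyl's monotonicity principle: $\mathbf X\preceq\mathbf Y$ implies the same inequality between their ordered eigenvalues. We also use two published results.

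**Fact 1** (a consequence of Boucheron *et al.* [2005, Theorem 5.1] and Sauer's lemma). *Consider a class of sets of VC dimension at most $v$, and let $\epsilon,\delta\in(0,1/2]$. Let $\hat P$ be the empirical measure of $n\ge C(v\ln(1/\epsilon)+\ln(1/\delta))/\epsilon$ independent draws from $P$. With probability at least $1-\delta$, every set $A$ of the class satisfies $P(A)\le2\hat P(A)+\epsilon$ and $\hat P(A)\le2P(A)+\epsilon$.*

**Fact 2** [Goldberg and Jerrum, 1995]. *Consider a class of sets indexed by $N$ real parameters. If membership is a Boolean formula in $s$ polynomial inequalities of degree at most $d$ in the parameters and the point, then the VC dimension is at most $2N\log_2(8eds)$.*

## 2 Guarantees for One Round

### 2.1 Proof of Theorem 1

Let $\mathbf B=\mathbf M^{-1/2}\mathbf M_*\mathbf M^{-1/2}$, with eigenvalues $b_1\ge\dots\ge b_q\ge0$. Thus $\mathbf x^T\mathbf M_*\mathbf x=\mathbf y^T\mathbf B\mathbf y$. The matrix $\mathbf B$ has the same spectrum as $\mathbf M_*^{1/2}\mathbf M^{-1}\mathbf M_*^{1/2}$, which dominates $\mathbf M_*$ because $\mathbf M\preceq\mathbf I$. By Weyl's principle and condition (i),
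$$\|[\mathbf I-\mathbf B]_+\|_{\mathcal F}^2\le r.\tag{4}$$

Let $\mathbf H\preceq\mathbf B$ have the eigenvectors of $\mathbf B$ and the clipped eigenvalues
$$h_i=\min\{b_i,\max(b_k,1)\}.$$
Put $h=\langle\mathbf H,\boldsymbol\Sigma\rangle$. Note that $[\mathbf I-\mathbf H]_+=[\mathbf I-\mathbf B]_+$.

**Step 1: a bound on $\|\mathbf H-\mathbf I\|_{\mathcal F}$.** Since $\mathbf M^{1/2}\mathbf H\mathbf M^{1/2}\preceq\mathbf M_*\preceq\mathbf I$, we also have $\mathbf H^{1/2}\mathbf M\mathbf H^{1/2}\preceq\mathbf I$. Conjugating $\mathbf I\preceq\mathbf M+R\boldsymbol\Sigma$ by $\mathbf H^{1/2}$ therefore gives
$$\mathbf H\preceq\mathbf I+R\,\mathbf H^{1/2}\boldsymbol\Sigma\mathbf H^{1/2}.$$
By Weyl's principle, $\sum_i[h_i-1]_+\le Rh$. The $k$ largest terms of this sum are equal, so every term is at most $Rh/k$. With (4), this yields
$$\|\mathbf H-\mathbf I\|_{\mathcal F}^2\le r+R^2h^2/k.\tag{5}$$

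**Step 2: $\mathbf H$ still separates the classes.** Let $Z$ be the image under $\mathbf M^{-1/2}$ of the span of the first $k$ eigenvectors of $\mathbf B$. In the eigenbasis of $\mathbf B$,
$$\mathbf y^T\mathbf H\mathbf y\ge\sum_{i>k}b_iy_i^2=d_{\mathbf M_*}(\mathbf x,Z)^2.$$
By (iii), we get $(1-\gamma)\mathbf y^T\mathbf H\mathbf y\ge1$ outside a set of $Q$-mass at most $\gamma/8$. After division by $1+\|\mathbf y\|^2$, this reads $(1-\gamma)\mathbf u^T\mathbf H\mathbf u\ge1-\|\mathbf u\|^2$. Hence
$$1-\operatorname{tr}\boldsymbol\Sigma\le(1-\gamma)h+\gamma/8.\tag{6}$$
By (ii), every positive has $\mathbf y^T\mathbf H\mathbf y\le1$. With $\boldsymbol\Sigma_P=\mathbb E_P\,\mathbf u\mathbf u^T$, the same division gives
$$\langle\mathbf H+\mathbf I,\boldsymbol\Sigma_P\rangle\le1.\tag{7}$$

**Step 3: $h\ge1/3$.** By (4) and $\|\boldsymbol\Sigma\|_{\mathcal F}^2\le2/R$,
$$h\ge\operatorname{tr}\boldsymbol\Sigma-\langle[\mathbf I-\mathbf H]_+,\boldsymbol\Sigma\rangle\ge\operatorname{tr}\boldsymbol\Sigma-1/\sqrt{32}.$$
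Combining this with (6) gives $2h\ge7/8-1/\sqrt{32}>2/3$.

**Step 4: conclusion.** Let $\boldsymbol\Theta=\boldsymbol\Sigma-\boldsymbol\Sigma_P$. By (1),
$$g:=\mathbb E_{P\otimes P}\,G=R\|\boldsymbol\Theta\|_{\mathcal F}^2+(\operatorname{tr}\boldsymbol\Theta)^2.$$
By (6), (7) and Step 3,
$$\langle\mathbf H-\mathbf I,\boldsymbol\Theta\rangle+2\operatorname{tr}\boldsymbol\Theta=\langle\mathbf H+\mathbf I,\boldsymbol\Theta\rangle\ge\gamma h-\gamma/8\ge\gamma h/2.$$
The Cauchy–Schwarz inequality and (5) give
$$\frac{\gamma^2h^2}4\le\Big(\frac1{64}+\frac{Rh^2}k+4\Big)g\le\frac{2Rh^2}k\,g,$$
where the last step uses $Rh^2/k\ge64/9$. Thus $g\ge\gamma^2k/(8R)=\Delta$. □

### 2.2 From the Mean to a Second Moment Bound

The next lemma finds a minorant of $G$ whose mean is still at least $\Delta$ and whose second moment is free of the dimension.

**Lemma 1.** *Assume the hypotheses of Theorem 1, and let $\mathcal D_+$ be $(\kappa,\beta)$-regular. Let $P$ be a distribution with density at most $1/\beta$ with respect to $\mathcal D_+$. There is a function $\tilde G$ such that*
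$$-5\le\tilde G\le G,\qquad\mathbb E_{P\otimes P}\,\tilde G\ge\Delta,\qquad\mathbb E_{\mathcal D_+\otimes\mathcal D_+}\,\tilde G^2\le49L^4.$$

*Proof.* The norms $\|\cdot\|_2$ and $\|\cdot\|_4$ of random variables are taken under $\mathcal D_+$ or $\mathcal D_+\otimes\mathcal D_+$. By regularity, every affine $f$ satisfies
$$P(\kappa f^2<\|f\|_4^2)\le1/8.\tag{8}$$
Choose $\tau$ such that $P(\|\mathbf y\|^2\le\tau)\ge1/4$ and $P(\|\mathbf y\|^2\ge\tau)\ge3/4$. Put $\bar{\mathbf u}=\mathbf u$ if $\tau\le3$, and $\bar{\mathbf u}=\mathbf u\,\mathbb 1_{\{\|\mathbf y\|^2\ge\tau\}}$ otherwise. Let
$$\bar{\boldsymbol\Sigma}=\mathbb E_P\,\bar{\mathbf u}\bar{\mathbf u}^T,\qquad\mu=R\|\bar{\boldsymbol\Sigma}\|_{\mathcal F}^2.$$
We claim that for all $\mathbf z\in\mathbb R^q$,
$$\|\langle\mathbf z,\bar{\mathbf u}\rangle\|_4^2\le L\,\mathbf z^T\bar{\boldsymbol\Sigma}\mathbf z.\tag{9}$$
Write $f=\langle\mathbf z,\mathbf y\rangle$.

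**Case 1: $\tau\le3$.** The left side of (9) is at most $\|f\|_4^2$. By (8), the event $\{\|\mathbf y\|^2\le3,\ \kappa f^2\ge\|f\|_4^2\}$ has $P$-mass at least $1/8$. On it, $\langle\mathbf z,\mathbf u\rangle^2\ge\|f\|_4^2/(4\kappa)$. So (9) holds with the constant $32\kappa\le L$.

**Case 2: $\tau>3$.** The left side of (9) is at most $\|f\|_4^2/(1+\tau)$. Applying (8) to each coordinate of $\mathbf y$ gives
$$\big\|\,\|\mathbf y\|^2\big\|_2\le\sum_i\|y_i\|_4^2\le8\kappa\sum_i\mathbb E_P\big[y_i^2\,\mathbb 1_{\{\|\mathbf y\|^2\le\tau\}}\big]\le8\kappa\tau.$$
Let $\tau'=16\kappa\tau/\sqrt\beta$. By Markov's inequality, $\{\|\mathbf y\|^2>\tau'\}$ has $\mathcal D_+$-mass at most $\beta/4$, hence $P$-mass at most $1/4$. The event $\{\tau\le\|\mathbf y\|^2\le\tau',\ \kappa f^2\ge\|f\|_4^2\}$ therefore has $P$-mass at least $3/8$, and
$$\mathbf z^T\bar{\boldsymbol\Sigma}\mathbf z\ge\frac{3\|f\|_4^2}{8\kappa(1+\tau')}\ge\frac{3\sqrt\beta}{128\kappa^2}\cdot\frac{\|f\|_4^2}{1+\tau}.$$
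This proves (9).

In Case 2 we also have $\mu\ge9$. Indeed, a positive with $\|\mathbf y\|^2\ge3$ satisfies, by (ii),
$$\mathbf u^T[\mathbf I-\mathbf B]_+\mathbf u\ge\frac{\|\mathbf y\|^2-1}{\|\mathbf y\|^2+1}\ge\frac12.$$
Thus $\langle[\mathbf I-\mathbf B]_+,\bar{\boldsymbol\Sigma}\rangle\ge3/8$, and (4) gives $\|\bar{\boldsymbol\Sigma}\|_{\mathcal F}^2\ge9/(64r)$.

**Construction of $\tilde G$.** Let $X(\mathbf x,\mathbf p)=R\langle\bar{\mathbf u}(\mathbf x),\bar{\mathbf u}(\mathbf p)\rangle^2$, so that $\mathbb E_{P\otimes P}X=\mu$. Let $(\sigma_i,\mathbf e_i)$ be the eigenpairs of $\bar{\boldsymbol\Sigma}$. Apply (9) in the variable $\mathbf p$, then Minkowski's inequality, then (9) in the variable $\mathbf x$:
$$\|X\|_2\le RL\,\|\bar{\mathbf u}^T\bar{\boldsymbol\Sigma}\bar{\mathbf u}\|_2\le RL\sum_i\sigma_i\|\langle\mathbf e_i,\bar{\mathbf u}\rangle\|_4^2\le L^2\mu.$$

If $\mu<6$, we are in Case 1, so $|G-X|\le5$ by Proposition 1. We take $\tilde G=G$, whose mean is at least $\Delta$ by Theorem 1.

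If $\mu\ge6$, we take $\tilde G=6X/\mu-5$. It is at most $X-5\le G$, and its mean is $1\ge\Delta$.

In both cases $\tilde G\ge-5$ and $\|\tilde G\|_2\le6L^2+5\le7L^2$. □

## 3 Classification Guarantees: Proofs

### 3.1 The Negative Sample

**Lemma 2.** *With $m_-$ as in Theorem 2, the following hold with probability at least $1-2\delta$ over $S_-$.*

- *(a) Every strict sublevel set of a quadratic polynomial that has $\mathcal D_-$-mass at most $\gamma\alpha/32$ has empirical mass at most $\gamma\alpha/8$.*
- *(b) Whatever the points $\mathbf p_0,\dots,\mathbf p_T$, every candidate satisfies $FP(A_t)\le9\alpha$.*

*Proof.* The sets in (a) have VC dimension $O(q^2)$. Apply Fact 1 with $\epsilon=\gamma\alpha/16$. The sample is large enough because $T\ge\gamma^{-4}\ln(1/(\alpha\delta))$.

For (b), write (3) as $w_{t+1}=\min\{1,w_te_t\}$. Since $G_t(\cdot,\mathbf p_t)$ is affine in $\mathbf u\mathbf u^T$, the function $e_t$ is a ratio of two positive polynomials of degree at most two in $\mathbf x$. Unrolling gives
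$$w_t=\min\Big\{\alpha\prod_{s=1}^{t-1}e_s,\ \min_{2\le j\le t}\ \prod_{s=j}^{t-1}e_s\Big\}.$$
After padding with factors equal to $1$, each candidate is defined by at most $T$ polynomial inequalities of degree $O(T)$, with $O(Tq^2)$ parameters. By Fact 2, all possible candidates belong to one class of VC dimension $O(Tq^2\ln T)$. Each has empirical mass at most $4\alpha$ by Markov's inequality. Apply Fact 1 with $\epsilon=\alpha$. □

### 3.2 The Potential

Let $\psi(w)=2w-1-\ln(2w)$ for $0<w\le1/2$, and $\psi(w)=0$ for $w\ge1/2$. This function is nonnegative and nonincreasing.

**Lemma 3.** *For $w>0$, $a=[1-2w]_+$ and $\zeta\ge-1/2$,*
$$\exp\big(\psi(w(1+\zeta))-\psi(w)\big)\le1-a\zeta+7\zeta^2.$$

*Proof.* As a function of $\ln w$, $\psi$ has derivative $-[1-2w]_+$, which is 1-Lipschitz in $\ln w$. Let $\xi=\min(\zeta,1/2)$ and $z=\ln(1+\xi)$. Then $z\ge\xi-\xi^2$ and $z^2\le2\xi^2$. By monotonicity and Taylor's inequality,
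$$\psi(w(1+\zeta))-\psi(w)\le-az+z^2/2\le-a\xi+2\xi^2=:Y.$$
Since $|Y|\le2|\xi|\le1$, we have $e^Y\le1+Y+Y^2\le1-a\xi+6\xi^2$. Finally, $\xi^2\le\zeta^2$ and $\zeta-\xi\le\zeta^2/2$. □

**Lemma 4.** *Assume the hypotheses of Theorem 2, and fix $S_-$ satisfying Lemma 2(a). With probability at least $1-\delta$ over $\mathbf p_0,\dots,\mathbf p_T$, some candidate has $FN(A_t)\le2\beta$.*

*Proof.* The sets in condition (iii) are strict sublevel sets of quadratic polynomials, and $Q_t$ is at most $1/\alpha$ times the empirical measure. So the hypotheses of Theorem 1 hold almost surely at every round.

Let $\Psi_t=\mathbb E_{\mathcal D_+}\psi(w_t)$ and $s_t=\mathbb E_{\mathcal D_+}a_t$. Condition on $\mathbf p_0,\dots,\mathbf p_{t-1}$, which fixes $w_t$ and $G_t$, and suppose that $s_t\ge\beta$. Apply Lemma 1 to the distribution $P$ with density $a_t/s_t$ with respect to $\mathcal D_+$, and put
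$$\zeta(\mathbf x)=\eta\,a_t(\mathbf p_t)\,\tilde G(\mathbf x,\mathbf p_t)\ge-1/2.$$
We have $c_t\ge1$ and $\tilde G\le G_t$, and capping a score at $1$ does not change $\psi$. Therefore $\psi(w_{t+1})\le\psi(w_t(1+\zeta))$ pointwise. Jensen's inequality in $\mathbf x$, Lemma 3 and Lemma 1 give
$$\mathbb E_{\mathbf p_t}\,e^{\Psi_{t+1}-\Psi_t}\le1-\eta s_t^2\,\mathbb E_{P\otimes P}\tilde G+343\eta^2L^4\le1-\frac{\eta\beta^2\Delta}2.$$

Let $E$ be the event that $s_t\ge\beta$ for all $t\le T$. Since $\Psi_{T+1}\ge0$ and $\Psi_1\le\ln(1/\alpha)$, successive conditioning yields
$$\mathbb P(E)\le\mathbb E\big[e^{\Psi_{T+1}}\mathbb 1_E\big]\le\frac1\alpha\,e^{-T\eta\beta^2\Delta/2}\le\delta.$$
Outside $E$, some round has $s_t<\beta$. As $a_t>1/2$ outside $A_t$, that round has $FN(A_t)\le2\beta$. □

### 3.3 Proof of Theorem 2

With probability at least $1-3\delta$, the conclusions of Lemmas 2 and 4 hold. All candidates then have $FP\le9\alpha$, and one of them has $FN\le2\beta$.

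The last $T$ positives are independent of the candidates. By Chernoff's bounds, that good candidate misses more than $4\beta T$ of them with probability at most $e^{-2\beta T/3}$. A candidate with $FN>8\beta$ misses at most $4\beta T$ of them with probability at most $e^{-\beta T}$. The selection therefore fails with probability at most $Te^{-2\beta T/3}$. This is at most $\delta$, because $T\ge10^3\beta^{-6}\ln(1/\delta)$. □

### 3.4 Proof of Theorem 3

The event of Lemma 2 fails with probability at most $2\delta$, and it covers all the matrices and all sequences of positives at once. Assume that it holds.

Draw $m_1=\lceil8J(T+1)/\beta\rceil$ positives. Run the $T$ rounds of **MLMN** on each of their subsequences of length $T+1$. This gives
$$N\le T\binom{m_1}{T+1}=(J/\beta)^{O(T)}$$
candidates, each with $FP\le9\alpha$.

Call a cluster $j\ge1$ *heavy* if $\pi_j\ge\beta/J$. By Chernoff's bound, every heavy cluster is drawn at least $T+1$ times, except with probability at most $Je^{-(T+1)}\le\delta$. Given the cluster labels, the first $T+1$ points of such a cluster are *i.i.d.* from $P_j$. By Lemma 4 and a union bound, every heavy cluster has a candidate of $P_j$-mass at least $1-2\beta$, except with probability at most $\delta$. The other clusters $j\ge1$ weigh at most $\beta$ in total. So some union of $J$ candidates, with repetitions allowed, has $FN\le\pi_0+3\beta$.

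Draw $\lceil C(J\ln N+\ln(1/\delta))/\beta^2\rceil$ further positives, and return a union of $J$ candidates that misses the fewest. By Hoeffding's inequality, with probability at least $1-\delta$, the empirical $FN$ of each of the at most $N^J$ unions is within $\beta/2$ of its true value. The output then has $FN\le\pi_0+4\beta$ and $FP\le9J\alpha$. □

## 4 Lower Bounds: Proof of Theorem 4

In each construction, the positives lie in an $r$-dimensional linear subspace $V$, and $\mathcal D_-$ is a rotation of one fixed distribution with a density. By Example 1, the projection on $V^\perp$ is $(r,k,\gamma,\phi)$-separating once the data are multiplied by a large factor that does not depend on $V$. This known rescaling affects none of the arguments, so we omit it. A learner that succeeds on every instance also succeeds on average over a random instance.

**(a)** Let $V$ be uniformly random, and let $\mathcal D_+$ be the standard Gaussian on $V$. Let $\mathcal D_-$ have a uniform direction in $\mathbb R^q$ and an independent norm with law $\chi_r$. It does not depend on $V$, so the negatives carry no information. Suppose that $1\le m=m_+\le r/2$. (For $m=0$, the two laws compared below coincide.)

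Condition on the training positives, and let $U$ be their span. By invariance, $V$ is the sum of $U$ and a uniformly random subspace of $U^\perp$ of dimension $r-m$. A test point of either class can thus be written
$$\ell\,\big(\sqrt\xi\,\boldsymbol\theta_1+\sqrt{1-\xi}\,\boldsymbol\theta_2\big),$$
with four independent variables. Here $\ell\sim\chi_r$, and $\boldsymbol\theta_1,\boldsymbol\theta_2$ are uniform unit vectors of $U$ and $U^\perp$. Only the law of $\xi$ depends on the class. It is $\mathrm{Beta}(\frac m2,\frac{r-m}2)$ for a positive and $\mathrm{Beta}(\frac m2,\frac{q-m}2)$ for a negative.

The laws $\mathrm{Beta}(m/2,b)$ form an exponential family in $b$, with log-partition function $\Lambda(b)=\ln\Gamma(b)-\ln\Gamma(b+m/2)$ up to a constant. For $b\ge r/4\ge1$,
$$\Lambda''(b)=\sum_{j\ge0}\Big(\frac1{(b+j)^2}-\frac1{(b+j+m/2)^2}\Big)\le\sum_{j\ge0}\frac m{(b+j)^3}\le\frac{3m}{2b^2}\le\frac{24m}{r^2}.$$
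The two values of $b$ differ by $(k+1)/2\le k$. The Kullback–Leibler divergence is the Bregman divergence of $\Lambda$, so it is at most $12mk^2/r^2$.

The learner accepts a positive with probability at least $1/2$, and a negative with probability at most $\alpha$. By the data processing inequality,
$$\frac{12mk^2}{r^2}\ge\frac12\ln\frac1\alpha-\ln2=\frac12\ln\frac1{4\alpha},$$
which proves (a).

**(b)** Let $\boldsymbol\Pi$ be the projection on a uniformly random $V$. For a small $\epsilon>0$, take
$$\mathcal D_+=\mathcal N(0,\boldsymbol\Pi),\qquad\mathcal D_-=8\alpha\,\mathcal N\big(0,\boldsymbol\Pi+\epsilon^2(\mathbf I-\boldsymbol\Pi)\big)+(1-8\alpha)\,\mathcal N(0,\mathbf I).$$
Call the first component of $\mathcal D_-$ *hard*, and tell the learner which training negatives come from it. The other negatives are independent of $V$. If $m_-<r/(64\alpha)$, Markov's inequality shows that there are at most $r/2$ hard negatives with probability at least $3/4$. Condition on component labels for which this holds.

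Consider the training positives, the hard negatives, and a test point that is either a positive or a hard negative. These are $n\le r$ vectors. In both cases their joint law is orthogonally invariant, so it is obtained from the law of their Gram matrix by the same Markov kernel.

That Gram matrix is $\mathbf W+\epsilon^2\mathbf W'$. Here $\mathbf W$ is an $n\times n$ standard Wishart matrix with $r$ degrees of freedom. The matrix $\mathbf W'$ is independent of $\mathbf W$, and its law depends on the class of the test point but not on $\epsilon$. As $n\le r$, $\mathbf W$ has a density on the symmetric matrices. Translations are continuous in $L^1$, so both laws converge in total variation to that of $\mathbf W$ as $\epsilon\to0$.

A hard negative is therefore accepted with probability at least $1/2-1/4-o(1)$, which exceeds $1/8$ for small $\epsilon$. This gives $\mathbb E\,FP>\alpha$, a contradiction.

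**(c)** Let $\mathcal D_-=\mathcal N(0,\mathbf I)$, and let $\mathcal D_+$ be uniform on $r$ points drawn independently from $\mathcal D_-$. A test positive repeats a training positive with probability at most $m_+/r$. Otherwise it is, given the training data, distributed exactly as a negative. Hence
$$\tfrac12\le1-\mathbb E\,FN\le m_+/r+\alpha,$$
and so $m_+\ge2r/5$. □
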